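# The Small-Augmentation Limit of Convex $f$-MICL: A Phase Transition and Least-Bending Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with $f$-mutual information ($f$-MICL) uses an $f$-divergence to fit a Gaussian kernel on the hypersphere to the density ratio of positive pairs. We study two questions: (1) When does the kernel fit, and what does the choice of $f$ change? (2) Which encoder is optimal?

We consider the population objective over all measurable encoders of unrestricted dimension. The data lie on any closed manifold and have any smooth positive density. The augmentations are Gaussian of size $\varepsilon\to0$, with bandwidth and negative-pair weight scaled to match. We cover a class of losses that are convex in squared distances, including Kullback–Leibler, squared Hellinger and, on manifolds of dimension at least three, Jensen–Shannon.

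For the first question we prove a phase transition. Where the weight exceeds the peak density ratio, the kernel asymptotically fits the ratio for every such $f$, and optimal encoders are rough. Where the weight is smaller, they rescale the augmentation metric by an explicit function of the density and of $f$.

We answer the second question when the weight is below the threshold everywhere. Encoders with excess loss $o(\varepsilon^2)$ then converge, along subsequences, to isometric immersions of the rescaled manifold that minimize a weighted Willmore bending energy. The accuracy scale $\varepsilon^2$ is sharp. A least-bending limit also holds for InfoNCE when its negative term has any weight in $(0,1)$.

## 1 Introduction

Contrastive learning trains an encoder to give close features to two augmentations of one sample and distant features to unrelated samples. These two effects are known as alignment and uniformity (Wang & Isola, 2020). The encoder that best balances them is known mainly for special data, for example when the latent variables already follow the model built into the loss (Zimmermann et al., 2021).

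Lu et al. (2023) introduced $f$-MICL, which provides one contrastive objective for each $f$-divergence. They derive its similarity function by assuming that the joint feature density is a Gaussian kernel. They also give the negative term a weight $\alpha$, which needs tuning. In their experiments the best $f$ varies with the dataset, and they leave its theoretical choice open. This leads to two questions:

*(1) When does the Gaussian kernel actually fit the data, and what do $f$ and $\alpha$ change in the representation?*

*(2) Which encoder optimizes the full objective when the data have no special structure?*

We study both questions for small Gaussian augmentations on an arbitrary closed manifold. We use the population loss and all measurable encoders, so any regularity of the optimum has to come from the loss itself. The loss turns out to behave like the energy of a thin elastic sheet. Its leading term penalizes stretching and fixes a metric. Below a critical weight, its next term penalizes bending and selects among the isometric immersions of that metric.

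Our contributions are listed below. They use the data model and scaling of Assumption 2 and are stated here for unrestricted feature dimension. The first three concern the convex losses of Definition 1.

- We determine the local distances of every asymptotically optimal encoder. They undergo a phase transition when $\alpha$ crosses the peak density ratio. Below it, $f$ sets how strongly dense regions are magnified (Theorem 4).
- Our main result concerns weights that are below the threshold everywhere. Every limit of optimal encoders is then an isometric immersion of least bending energy (Theorem 6).
- In the same regime, excess loss $o(\varepsilon^2)$ suffices for this conclusion. Any vanishing tolerance much larger than $\varepsilon^2$ permits every limit that does not increase lengths in the learned metric, including a constant map (Theorem 7).
- We prove a least-bending limit for InfoNCE with weight in $(0,1)$ on its negative term. Its learned metric does not depend on the data density (Theorem 8).

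## 2 $f$-MICL on a Data Manifold

Let $M$ be a closed connected smooth Riemannian manifold of dimension $m$, with volume element $dx$ and Laplace–Beltrami operator $\Delta$. An encoder is a measurable map $g:M\to\mathbb S^{d-1}$. We allow $d=\infty$, which means the unit sphere of $\ell^2$. Encoders with the same inner products $g(x)\cdot g(y)$ are identified. Convergence of encoders means convergence in $L^2(M)$ of suitable representatives.

Let $p_+$ be the symmetric density of positive pairs, $p_d$ its marginal, and $p_\times=p_d\otimes p_d$. With the $f$-Gaussian similarity, $f$-MICL maximizes

$$
\mathbb E_{p_+}f'(e^{-t_g})-\alpha\,\mathbb E_{p_\times}f^*\circ f'(e^{-t_g}),\qquad t_g(x,y)=\frac{\|g(x)-g(y)\|^2}{2\sigma^2},\tag{1}
$$

where $f^*$ is the convex conjugate of $f$. The kernel amplitude is one, as in the experiments of Lu et al. (2023). Define

$$
a(t)=e^{-t}f''(e^{-t}),\qquad b(t)=e^{-t}a(t).
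$$

We call $f$ a *power divergence* if $f''(v)\propto v^{\eta-2}$ for some $\eta\in(0,1]$.

**Definition 1 (admissible divergence).** A convex function $f$, smooth on $(0,\infty)$, is *admissible* if two conditions hold. First, for some $\beta\in(0,1)$, all $t\ge0$ and all $j\ge0$,

$$
a'(t)\ge0,\qquad b'(t)<0,\qquad |b^{(j)}(t)|\le C_je^{-\beta t}.\tag{2}
$$

Second, either $m\ge3$ or $f$ is a power divergence.

Up to an additive constant, the negative of (1) is then

$$
\mathcal L_\varepsilon(g)=\mathbb E_{p_+}A(t_g)+\alpha\,\mathbb E_{p_\times}B(t_g),\qquad A(t)=\int_0^ta,\quad B(t)=\int_t^\infty b,\tag{3}
$$

and both $A$ and $B$ are convex. The *excess loss* of $g$ is $\mathcal L_\varepsilon(g)-\inf\mathcal L_\varepsilon$, where the infimum is over all encoders into $\mathbb S^{d-1}$.

**Table 1.** Divergences satisfying (2). The last column gives the stretch factor of Definition 3 for $\theta\le1$, with $\vartheta=\theta^{2/(m+2)}$.

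| Divergence | $a(t)$ | $b(t)$ | $\lambda_f(\theta)$ |
|---|---|---|---|
| Kullback–Leibler (KL) | $1$ | $e^{-t}$ | $\vartheta$ |
| Jensen–Shannon | $1/(1+e^{-t})$ | $1/(1+e^{t})$ | solves (5) |
| Squared Hellinger | $e^{t/2}/2$ | $e^{-t/2}/2$ | $2\vartheta/(1+\vartheta)$ |
| Power, $\eta\in(0,1]$ | $e^{(1-\eta)t}$ | $e^{-\eta t}$ | $\vartheta/(\eta+(1-\eta)\vartheta)$ |

Throughout, we write $u=u(x,y)=\operatorname{dist}(x,y)^2/\varepsilon^2$ and $N_\varepsilon=(\pi\varepsilon^2)^{-m/2}$.

**Assumption 2 (small Gaussian augmentations).** There are a smooth positive probability density $\rho$ and an exponent $j_0$ such that, uniformly on $M\times M$ as $\varepsilon\to0$,

$$
p_+(x,y)=N_\varepsilon\sqrt{\rho(x)\rho(y)}\;e^{-u}\Big(1+O\big(\varepsilon^2(1+u)^{j_0}\big)\Big).\tag{4}
$$

The hyperparameters are $2\sigma^2=s^2\varepsilon^2$ and $\alpha=\alpha_0N_\varepsilon$, for fixed $s,\alpha_0>0$.

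Condition (4) holds if we draw a source $w\sim\rho$ and then two independent views with density proportional to $\exp(-2\operatorname{dist}(w,\cdot)^2/\varepsilon^2)$; see Appendix A.1. Thus the metric of $M$ is the one defined by the augmentations.

The density ratio $p_+/p_\times$ at $(x,x)$ is asymptotic to $N_\varepsilon/\rho(x)$. Hence

$$
\theta(x)=\alpha_0\,\rho(x)
$$

is the weight $\alpha$ measured in units of the peak density ratio at $x$.

## 3 The Continuum Limit

All proofs are in Appendix B.

### 3.1 Local geometry

**Definition 3 (stretch factor).** Let $U$ have the Gamma distribution with shape $1+m/2$ and scale one. For $\theta\le1$, let $\lambda_f(\theta)$ be the solution $\lambda\in(0,1]$ of

$$
\theta=\lambda^{1+m/2}\,\frac{\mathbb E\,a(\lambda U)}{\mathbb E\,a(U)}.\tag{5}
$$

For $\theta\ge1$, let $\lambda_f(\theta)=1$. We write $\lambda(x)=\lambda_f(\theta(x))$.

The right side of (5) is smooth and increases from $0$ to $1$. Since $a$ is nondecreasing, its logarithm has derivative at least $1+m/2$ with respect to $\log\lambda$. So $\lambda_f$ is well defined and locally Lipschitz, and on $(0,1)$ it is smooth with

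$$
0<\frac{d\log\lambda_f}{d\log\theta}\le\frac2{m+2}.\tag{6}
$$

**Theorem 4 (phase transition).** *Let $f$ be admissible and let Assumption 2 hold. Suppose that $d=\infty$, or that $\theta\le1$ on $M$ and $d\ge m(3m+11)$. If the excess loss of $g_\varepsilon$ tends to zero, then*

$$
\mathbb E_{p_+}\big|\,t_{g_\varepsilon}(x,y)-\lambda(x)\,u(x,y)-\log^+\theta(x)\,\big|\longrightarrow0 .
$$

The theorem describes two phases, which can coexist on one manifold.

**Where $\theta\ge1$**, the quotient of $\alpha e^{-t_{g_\varepsilon}}$ by $p_+/p_\times$ tends to one in $p_+$-probability. The Gaussian kernel therefore fits the density ratio, and the limiting local distances do not depend on $f$. Where $\theta>1$, however, views much closer than $\varepsilon$ still have $t_{g_\varepsilon}\approx\log\theta$. So no family of encoders with bounded Lipschitz constants is asymptotically optimal.

**Where $\theta<1$**, the same quotient behaves like $\theta e^{(1-\lambda)u}$, and the kernel does not fit. The encoder multiplies small distances by $s\sqrt{\lambda(x)}$ in every direction. Choosing $f$ amounts to choosing how this factor depends on the density. By (6), KL responds to density most strongly. Power divergences ignore density in the limit $\eta\to0$.

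### 3.2 Global geometry

Assume now that $\theta<1$ everywhere. Theorem 4 fixes a metric, but a metric has many isometric embeddings (Nash, 1956). To see which ones the loss prefers, define for $\theta\in(0,1)$ and $\lambda=\lambda_f(\theta)$

$$
\psi_\theta(u)=b(\lambda u)\big(e^{-(1-\lambda)u}-\theta\big),\qquad
\kappa(\theta)=-\frac{\pi^{-m/2}}{8m(m+2)}\int_{\mathbb R^m}\psi_\theta(|z|^2)\,|z|^4\,dz .\tag{7}
$$

The function $\psi_\theta$ is the net attraction between two points. It is positive at short range and negative at long range. We show in Lemma 10 that the *stiffness* $\kappa(\theta)$ is positive. For KL, $\kappa=(1/\lambda-1)/32$, which tends to zero at the phase transition.

**Definition 5 (bending energy).** Let $\mathcal I_d$ be the set of maps $g:M\to\mathbb S^{d-1}$ in the Sobolev space $H^2$ such that

$$
\|Dg(x)v\|^2=s^2\lambda(x)|v|^2\quad\text{for a.e. }x\text{ and all }v\in T_xM.\tag{8}
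$$

These are the isometric immersions of the rescaled manifold. We call $g$ *embedded* if $\|g(x)-g(y)\|\ge c\operatorname{dist}(x,y)$ for some $c>0$. The bending energy is

$$
W(g)=\int_M\rho(x)\,\kappa(\theta(x))\,\|\Delta g(x)\|^2\,dx .
$$

On $\mathcal I_d$ we have the orthogonal decomposition $\Delta g=s^2\lambda\vec H+(1-m/2)Dg(\nabla\log\lambda)$, where $\vec H$ is the trace of the Euclidean second fundamental form. The norm of the second term is fixed by (8). So, up to a constant, $W$ is a weighted integral of squared mean curvature, that is, a weighted Willmore energy.

**Theorem 6 (least bending).** *Let $f$ be admissible, let Assumption 2 hold, and let $\theta<1$ on $M$. Suppose that $\mathcal I_d$ contains an embedded map, which is true whenever $m(3m+11)\le d\le\infty$. Let $g_\varepsilon$ have excess loss $o(\varepsilon^2)$.*

1. *Every sequence $\varepsilon\to0$ has a subsequence along which $g_\varepsilon$ converges. Every limit $g$ belongs to $\mathcal I_d$ and satisfies $W(g)\le W(h)$ for all embedded $h\in\mathcal I_d$.*
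2. *If $d=\infty$, every limit minimizes $W$ over all of $\mathcal I_\infty$. Moreover, every embedded $h\in\mathcal I_\infty$ has excess loss*
$$
\frac{2\varepsilon^2}{s^2}\Big(W(h)-\min_{\mathcal I_\infty}W\Big)+o(\varepsilon^2).
$$

The difficulty is that a measurable encoder may tear, cluster or oscillate at any scale, so we cannot Taylor-expand it. Convexity reduces the lower bound to a quadratic form in $g$ with the sign-changing kernel $\psi_\theta$. We prove that its Fourier symbol is nonnegative and has a smooth square root. The form is then, up to an error that we control, the squared norm of a nonlocal Laplacian of $g$. This gives both the regularity of the limit and the bending energy.

The required accuracy is sharp. Call a Lipschitz map *short* if it satisfies (8) with $\le$ in place of equality.

**Theorem 7 (flexibility).** *In the setting of Theorem 6 with $d=\infty$, let $\delta_\varepsilon\to0$ and $\delta_\varepsilon/\varepsilon^2\to\infty$. An encoder is a limit of encoders with excess loss at most $\delta_\varepsilon$ if and only if it agrees a.e. with a short map.*

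Constant maps are short. Vanishing excess loss is therefore compatible with features that collapse to a point in the limit.

### 3.3 Related objectives

**Connection with InfoNCE.** Following the reweighting in Chen et al. (2021), consider

$$
\mathcal L^{\rm NCE}_\varepsilon(g)=\mathbb E_{p_+}t_g+\lambda\,\mathbb E_{x\sim p_d}\log\mathbb E_{y\sim p_d}e^{-t_g(x,y)} .
$$

For $\lambda=1$ this is the population InfoNCE loss (van den Oord et al., 2018) with cosine similarity and temperature $\sigma^2$.

**Theorem 8 (reweighted InfoNCE).** *Let $m\ge1$ and $\lambda\in(0,1)$. Assume (4) and $2\sigma^2=s^2\varepsilon^2$. Then Theorem 6, with the same conditions on $d$, holds for $\mathcal L^{\rm NCE}_\varepsilon$ with*

$$
\lambda(x)\equiv\lambda,\qquad W(g)=\frac{1-\lambda}{32\lambda}\int_M\rho\,\|\Delta g\|^2\,dx .
$$

Normalizing at each anchor thus removes the density from the learned metric. The density only determines where bending is expensive.

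**Connection with uniformity.** Lu et al. (2023) prove uniformity for minimizers of the negative term alone. For the full objective in the setting of Theorem 6, the density of the data relative to the volume induced by $g$ is proportional to $\rho\lambda^{-m/2}$. By (6), this is a strictly increasing function of $\rho$. For KL it is proportional to $\rho^{2/(m+2)}$. So every admissible divergence flattens a nonuniform density, but none makes it uniform.

## 4 Examples

The limit problem can sometimes be solved exactly. The next result gives linear recovery of independent latent factors in orthogonal subspaces.

**Corollary 9.** *Let $M\subset\mathbb R^n$ be a product of round spheres or circles of radii $r_i$, in its standard embedding, and let $\rho$ be constant. In the setting of Theorem 6 or Theorem 8, put $\ell=s\sqrt\lambda$. Assume that $\ell^2\sum_ir_i^2\le1$ and $d\ge n+1$. Then encoders with excess loss $o(\varepsilon^2)$ converge to*

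$$
x\mapsto\Big(\ell x,\ \big(1-\ell^2\textstyle\sum_ir_i^2\big)^{1/2}\Big).
$$

For general $M$ with constant $\rho$, every $g\in\mathcal I_\infty$ satisfies $g\cdot\Delta g=-m\ell^2$. Hence $\|\Delta g\|\ge m\ell^2$, with equality exactly when $\Delta g=-m\ell^2g$. This equation characterizes minimal immersions into the sphere (Takahashi, 1966). So if the rescaled manifold has a minimal isometric immersion into a unit sphere, every limit in part 2 of Theorem 6 is such an immersion.

## 5 Related Work

**Optimal contrastive encoders.** Wang & Isola (2020) identify the optimum when perfect alignment and uniformity are both attainable. Zimmermann et al. (2021) prove recovery of latent variables when the positive-pair law matches the similarity. Vock et al. (2026) use Euclidean distance matrices to characterize when a weighted InfoNCE loss attains its entropy bound. Cai et al. (2026) study large batches and low temperatures through measures on a fixed embedding manifold. To our knowledge, Theorems 6 and 8 are the first to derive a bending energy from a contrastive loss. They need neither symmetry of the data nor an encoder that fits the density ratio.

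**Manifold learning.** Graph Laplacian methods lead to eigenfunctions of second-order operators (Belkin & Niyogi, 2003; Coifman & Lafon, 2006), and the spectral contrastive loss also learns eigenfunctions (HaoChen et al., 2021). Our limit combines the local isometry constraint of maximum variance unfolding (Weinberger & Saul, 2006) with a second-derivative penalty resembling Hessian eigenmaps (Donoho & Grimes, 2003). Those methods impose these ingredients by design. The volume exponent $m/(m+2)$ for KL also occurs in quantization (Zador, 1982).

**Nonlocal energies and elasticity.** Compactness from averaged difference quotients goes back to Bourgain et al. (2001). Chambolle et al. (2020) study second-order limits of nonlocal energies. The model for Theorem 6 is the derivation of plate theory by Friesecke et al. (2002), although we do not use their rigidity estimate. Taking the square root of a symbol is the classical route to Gårding's inequality. Theorem 7 is an instance of the flexibility of isometric embeddings discovered by Nash.

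## 6 Conclusion

For small Gaussian augmentations, admissible divergences and unrestricted feature dimension, the parameters of $f$-MICL have distinct geometric roles. The weight $\alpha$ decides whether the Gaussian kernel fits the density ratio. When the weight is below the threshold everywhere, $f$ determines a conformal change of the augmentation metric, and the loss selects least-bending isometric immersions of that metric.

**Limitations and future work.** Our results concern population optima and give no rates for finite samples or training algorithms. The minimizer of $W$ is not shown to be unique in general. We do not treat manifolds with boundary. The Pearson, Vincze–Le Cam and Tsallis (order above one) losses violate (2). Finally, we do not determine the global geometry when $\theta\ge1$ somewhere, or for InfoNCE with weight exactly one. The stiffness vanishes at both thresholds, so a different limit problem is needed.

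## A Additional theoretical results

**Notations.** The constants $c,C>0$ do not depend on $\varepsilon$. Put $d\nu=N_\varepsilon\,dx\,dy$ and $\bar dz=\pi^{-m/2}dz$. Fourier transforms and convolutions on $\mathbb R^m$ use $\bar dz$. Define

$$
\|t\|_\varepsilon=\int(1+u)^{-m-2}\,|t|\,d\nu .
$$

A function of $u\ge0$ and of points of $M$ is *rapidly decreasing* if it is smooth and all its derivatives are $O((1+u)^{-j})$ for every $j$. We identify a function of $u$ with a radial function on $\mathbb R^m$ through $u=|z|^2$. Recall that a smooth radial function is a smooth function of $|z|^2$. We write $F^{\rm sym}(x,y)=\frac12(F(x,u)+F(y,u))$.

A kernel is $\mathcal O(\varepsilon^k)$ if its absolute value is at most $C_j\varepsilon^k(1+u)^{-j}$ for every $j$. Since $u\le C\varepsilon^{-2}$, this includes kernels smaller than every power of $\varepsilon$.

We use three standard facts.

*Polar coordinates.* Let $SM$ be the unit tangent bundle and $\gamma_v$ the geodesic with initial velocity $v$. The geodesic flow preserves the Liouville measure $dv$ on $SM$. Every pair $(x,y)$ equals $(\gamma_v(0),\gamma_v(\varepsilon r))$ for some $v$, with $r^2=u$. In these coordinates $d\nu\le Cr^{m-1}dr\,dv$. For $r\le1$ and small $\varepsilon$, the reverse inequality holds with another constant.

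*Taylor expansion.* In normal coordinates $y=\exp_x(\varepsilon z)$ we have $N_\varepsilon dy=(1+O(\varepsilon^2|z|^2))\,\bar dz$. Odd terms integrate to zero. So, for rapidly decreasing $F$ and uniformly in $x$,

$$
N_\varepsilon\int F(x,y,u)\,dy=\int F(x,x,|z|^2)\,\bar dz+O(\varepsilon^2).\tag{9}
$$

If $F(x,x,\cdot)=0$, then

$$
N_\varepsilon\int F(x,y,u)\,dy=\frac{\varepsilon^2}{2m}\int|z|^2\,\Delta_yF(x,x,|z|^2)\,\bar dz+O(\varepsilon^3).\tag{10}
$$

In particular, (4) gives $p_d=\rho+O(\varepsilon^2)$.

*Nash's theorem.* Every smooth metric on $M$ is induced by a smooth embedding into an arbitrarily small ball of $\mathbb R^k$, where $k=m(3m+11)/2$ (Nash, 1956). A small ball embeds isometrically in a flat torus inside $\mathbb S^{2k-1}$. So every smooth metric on $M$ is induced by a smooth embedding into $\mathbb S^{d-1}$ when $d\ge m(3m+11)$.

### A.1 The two-view model satisfies (4)

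By (9), the normalizing constant of one view is $(\pi\varepsilon^2/2)^{m/2}(1+O(\varepsilon^2))$. The function $w\mapsto2\operatorname{dist}(w,x)^2+2\operatorname{dist}(w,y)^2$ has minimum value $\operatorname{dist}(x,y)^2$.

Suppose that $\operatorname{dist}(x,y)$ is below a small constant. The unique minimizer is then the midpoint, where the Hessian is $8I+O(\operatorname{dist}(x,y)^2)$ and $\rho$ equals $\sqrt{\rho(x)\rho(y)}+O(\operatorname{dist}(x,y)^2)$. Laplace's method gives (4) with relative error $O(\varepsilon^2(1+u))$.

For the remaining pairs, $u\ge c\varepsilon^{-2}$ and $0\le p_+\le C\varepsilon^{-2m}e^{-u}$. This gives (4) with $j_0=1+m/2$.

### A.2 Positivity of the symbol

**Lemma 10.** *Let $f$ be admissible and $\theta\in(0,1)$. Put $P_\theta(\xi)=\int\psi_\theta(|z|^2)(1-\cos\xi\cdot z)\,\bar dz$. Then $\int\psi_\theta|z|^2\,\bar dz=0$ and $\kappa(\theta)>0$. There is a rapidly decreasing $\tau_\theta$, depending smoothly on $\theta$, such that*

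$$
\psi_\theta=2\Big(\int\tau_\theta\,\bar dz\Big)\tau_\theta-\tau_\theta*\tau_\theta,\qquad
\frac1{2m}\int\tau_\theta|z|^2\,\bar dz=\sqrt{\kappa(\theta)}.\tag{11}
$$

*Proof.* We drop the index $\theta$. By (2), $\psi$ is rapidly decreasing. Since $\psi(u)=e^{-u}a(\lambda u)-\theta b(\lambda u)$, equation (5) says exactly that $\int\psi|z|^2\,\bar dz=0$.

Because $\theta,\lambda<1$, the function $\psi$ is positive on an interval $[0,u_0)$ and negative on $(u_0,\infty)$. Hence $\psi(u)(u_0-u)$ and $\psi(u)u(u_0-u)$ have positive integrals against $\bar dz$. It follows that $\psi^0:=\int\psi\,\bar dz>0$ and $\kappa>0$. Expanding the cosine gives $P(\xi)=\kappa|\xi|^4+O(|\xi|^6)$.

We claim that $P(\xi)>0$ for $\xi\ne0$. First let $m\ge3$. For $Z$ uniform on $\mathbb S^{m-1}$, put $\chi_m(r)=r^{-2}\,\mathbb E(1-\cos rZ_1)$. Then

$$
\chi_3(r)=\frac{r-\sin r}{r^3},\qquad \chi_3'(r)=-\frac{2+\cos r}{r^4}\Big(r-\frac{3\sin r}{2+\cos r}\Big).
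$$

The last bracket vanishes at zero and has derivative $(1-\cos r)^2/(2+\cos r)^2$. It is therefore positive for $r>0$, which is the Cusa–Huygens inequality. So $\chi_3$ is strictly decreasing.

The first three coordinates of $Z$ have a uniform direction that is independent of their length $R$. Thus $\chi_m(r)=\mathbb E[R^2\chi_3(Rr)]$ is strictly decreasing as well. Using the vanishing second moment,

$$
P(\xi)=|\xi|^2\int\psi(|z|^2)\,|z|^2\,\big[\chi_m(|\xi||z|)-\chi_m(|\xi|\sqrt{u_0})\big]\,\bar dz>0,
$$

because the bracket has the same sign as $\psi$.

Now let $f$ be a power divergence and $m$ arbitrary. Then $\psi$ is a difference of two Gaussians, with rates $k_1>k_2$ and equal second moments. So $P(\xi)$ is a positive multiple of

$$
k_1\big(1-e^{-|\xi|^2/4k_1}\big)-k_2\big(1-e^{-|\xi|^2/4k_2}\big).
$$

This is positive, since $k(1-e^{-y/k})$ is strictly increasing in $k$ for $y>0$. The claim follows.

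Thus $P=|\xi|^4Q$ with $Q$ smooth and positive, and $\sqrt P=|\xi|^2\sqrt Q$ is smooth in $(\theta,\xi)$. Since $P=\psi^0-\hat\psi$, the function

$$
\hat\tau:=\sqrt{\psi^0}-\sqrt P=\frac{\hat\psi}{\sqrt{\psi^0}+\sqrt P}
$$

is radial and Schwartz. It satisfies $\hat\psi=2\hat\tau(0)\hat\tau-\hat\tau^2$ and $\hat\tau(0)-\hat\tau(\xi)\sim\sqrt\kappa\,|\xi|^2$ as $\xi\to0$. These two relations are (11). ∎

### A.3 A square root on the manifold

For rapidly decreasing $\tau(x,u)$, define

$$
T_\varepsilon g(x)=N_\varepsilon\int\tau(x,u(x,y))\,\big(g(x)-g(y)\big)\,dy .
$$

**Lemma 11.** *Put $\tau^0(x)=\int\tau(x,|z|^2)\,\bar dz$ and $\mu(x)=\frac1{2m}\int\tau(x,|z|^2)|z|^2\,\bar dz$. Let $F=2\tau^0\tau-\tau*\tau$, with the convolution taken at fixed $x$.*

*(a) There is a kernel $E_\varepsilon=\mathcal O(\varepsilon^2)$ such that, for every encoder $g$,*

$$
2\|T_\varepsilon g\|_{L^2}^2=\int(F^{\rm sym}+E_\varepsilon)\,\|g(x)-g(y)\|^2\,d\nu .
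$$

*(b) If $h\in H^2$, then $\varepsilon^{-2}T_\varepsilon h\to-\mu\Delta h$ in $L^2$.*

*(c) If $g_\varepsilon\to g$ in $L^2$, then $\varepsilon^{-2}T_\varepsilon g_\varepsilon\to-\mu\Delta g$ in distributions.*

*Proof.* (a) Let $S(x,y)=\|g(x)-g(y)\|^2$. We have

$$
2\,(g(w)-g(x))\cdot(g(w)-g(y))=S(w,x)+S(w,y)-S(x,y).
$$

Expanding the square therefore gives

$$
2\|T_\varepsilon g\|_{L^2}^2=\int\big(2(\tau^0_\varepsilon\tau)^{\rm sym}-K_\varepsilon\big)S\,d\nu,
$$

where

$$
\tau_\varepsilon^0(x)=N_\varepsilon\int\tau(x,u)\,dy,\qquad
K_\varepsilon(x,y)=N_\varepsilon\int\tau(w,u(w,x))\,\tau(w,u(w,y))\,dw .
$$

By (9), $\tau^0_\varepsilon=\tau^0+O(\varepsilon^2)$. It remains to prove that $K_\varepsilon=(\tau*\tau)^{\rm sym}+\mathcal O(\varepsilon^2)$.

Fix a small $\delta_0>0$. If $\operatorname{dist}(x,y)\ge\delta_0$, both kernels are smaller than every power of $\varepsilon$. Otherwise let $o$ be the midpoint of $x$ and $y$, and write

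$$
x=\exp_o(-\varepsilon z/2),\qquad y=\exp_o(\varepsilon z/2),\qquad w=\exp_o(\varepsilon v).
$$

Points $w$ farther than $2\delta_0$ from $o$ contribute less than every power of $\varepsilon$. For the other points, $u(w,x)$, $u(w,y)$ and $N_\varepsilon dw$ equal $|v+z/2|^2$, $|v-z/2|^2$ and $\bar dv$, each up to a factor $1+O(\varepsilon^2(|v|^2+|z|^2))$ that lies in $[\frac12,2]$. Since $|v+z/2|^2+|v-z/2|^2=2|v|^2+|z|^2/2$, rapid decrease shows that removing these factors costs $\mathcal O(\varepsilon^2)$.

Now expand

$$
w\mapsto\tau(w,|v+z/2|^2)\,\tau(w,|v-z/2|^2)
$$

about $w=o$. The constant term integrates to $(\tau*\tau)(o,u)$, up to an error smaller than every power of $\varepsilon$. The linear term integrates to zero, because $v\mapsto-v$ exchanges the two factors. The remainder contributes $\mathcal O(\varepsilon^2)$. Finally, $(\tau*\tau)(o,u)=(\tau*\tau)^{\rm sym}+\mathcal O(\varepsilon^2)$, because $o$ is the midpoint.

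(b) For smooth scalar $h$ this is (10). By density it suffices to show $\|T_\varepsilon h\|_{L^2}\le C\varepsilon^2\|h\|_{H^2}$, which may be checked coordinatewise. Use normal coordinates at $x$. Discarding distant $y$ and replacing the Jacobian by one changes $T_\varepsilon$ by an operator of norm $O(\varepsilon^2)$ on $L^2$. Since $\tau$ is radial, what remains is an integral of the second differences

$$
2h(\gamma_v(0))-h(\gamma_v(\varepsilon r))-h(\gamma_v(-\varepsilon r))
$$

against a weight that decreases rapidly in $r$. By invariance of $dv$, such a difference has norm at most $C\varepsilon^2r^2\|\nabla^2h\|_{L^2}$ in $L^2(SM)$. Minkowski's inequality gives the bound.

(c) The adjoint is $T_\varepsilon^*\phi(x)=N_\varepsilon\int[\tau(x,u)\phi(x)-\tau(y,u)\phi(y)]\,dy$. For smooth $\phi$, (10) gives $\varepsilon^{-2}T_\varepsilon^*\phi\to-\Delta(\mu\phi)$ uniformly. ∎

### A.4 Compactness

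**Lemma 12.** *Suppose that $\int_{u\le1}t_{g_\varepsilon}\,d\nu\le C$.*

*(a) The norms $\|t_{g_\varepsilon}\|_\varepsilon$ are bounded, and $\|t_{g_\varepsilon}\mathbf 1_{u>R}\|_\varepsilon\to0$ as $R\to\infty$, uniformly in small $\varepsilon$.*

*(b) Every sequence $\varepsilon\to0$ has a subsequence along which $g_\varepsilon$ converges.*

*(c) If also $\int_{u\le1}|t_{g_\varepsilon}-\lambda(x)u|\,d\nu\to0$, then every limit is short.*

*Proof.* (a) Let $V(r)$ be the norm of $g_\varepsilon(\gamma_v(r))-g_\varepsilon(\gamma_v(0))$ in $L^2(SM)$. By invariance of $dv$, the function $V$ is even and subadditive. The hypothesis bounds its average over $[\varepsilon/2,\varepsilon]$ by $C\varepsilon$.

For $0\le r\le\varepsilon/4$, average the inequality $V(r)\le V(r')+V(r+r')$ over $r'\in[\varepsilon/2,3\varepsilon/4]$. This gives $V(r)\le C\varepsilon$. Subadditivity then gives $V(r)\le C(\varepsilon+r)$ for all $r\ge0$. In polar coordinates,

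$$
\|t_{g_\varepsilon}\mathbf 1_{u>R}\|_\varepsilon\le C\int_{\sqrt R}^\infty(1+r^2)^{-m-2}(1+r)^2r^{m-1}\,dr ,
$$

which proves (a).

(b) Let $\mathcal M_\delta g(x)$ be the average of $g(\exp_xz)$ over $|z|\le\delta$. For small $\delta$ this operator is compact on scalar $L^2(M)$, and $\|g_\varepsilon-\mathcal M_\delta g_\varepsilon\|_{L^2}\le C(\varepsilon+\delta)$.

Fix an orthonormal basis of $L^2(M)$, and let $\Pi_k$ project onto its first $k$ elements. Then $\|(I-\Pi_k)\mathcal M_\delta\|\to0$. Operator norms are unchanged on Hilbert-valued functions, so

$$
\lim_{k\to\infty}\limsup_{\varepsilon\to0}\|(I-\Pi_k)g_\varepsilon\|_{L^2}=0 .
$$

If $d=\infty$, use Gram–Schmidt to choose a representative of $g_\varepsilon$ whose $j$-th coefficient vector lies in $\mathbb R^j$ for every $j$. For any $d$, each coefficient now stays in a bounded finite-dimensional set. A diagonal subsequence converges in $L^2$, and its limit has unit norm a.e.

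(c) On $SM\times(\frac12,1)$, put $D_\varepsilon=(g_\varepsilon(\gamma_v(\varepsilon r))-g_\varepsilon(\gamma_v(0)))/(\varepsilon r)$. The hypothesis gives $\|D_\varepsilon\|^2\to s^2\lambda$ in $L^1$.

Invariance of $dv$ lets us move the difference quotient onto a smooth test function. So if $g_\varepsilon\to g$, then $D_\varepsilon\to Dg\,v$ in distributions, and hence weakly in $L^2$. Weak lower semicontinuity on every measurable subset gives $\|Dg\,v\|^2\le s^2\lambda$ a.e. ∎

## B Proofs

### B.1 Decomposition of the loss

Put $n(x)=\log^+\theta(x)$ and

$$
t_0(x,y)=\tfrac12(\lambda(x)+\lambda(y))\,u+\tfrac12(n(x)+n(y)).
$$

Then $cu\le t_0\le u+C$. By (2),

$$
A(t)+a(t)+a'(t)\le Ce^{(1-\beta)t},\qquad B(t)+b(t)+|b'(t)|\le Ce^{-\beta t}.\tag{12}
$$

Let $\mathcal L_\varepsilon[t_0]$ denote (3) with $t_0$ in place of $t_g$. It is bounded, by (12). Expanding $A$ and $B$ to first order about $t_0$ gives

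$$
\mathcal L_\varepsilon(g)=\mathcal L_\varepsilon[t_0]+I(g)+\mathcal R(g),\qquad I(g)=\int\Psi_\varepsilon\,(t_g-t_0)\,d\nu,\tag{13}
$$

where $N_\varepsilon\Psi_\varepsilon=p_+a(t_0)-\alpha p_\times b(t_0)$. The integrand of the remainder $\mathcal R(g)$ is nonnegative by convexity.

Since $B''>0$, $\alpha p_\times\ge cN_\varepsilon$ and $A(t)\ge a(0)t$, for every $R$ we have

$$
\mathcal R(g)\ge c_R\int_{u\le R}\min\big(|t_g-t_0|,|t_g-t_0|^2\big)\,d\nu,\qquad
\mathcal L_\varepsilon(g)\ge c\int_{u\le1}t_g\,d\nu .
$$

So bounded loss implies the hypothesis of Lemma 12. Part (a) of that lemma controls the tails, and we obtain

$$
\mathcal L_\varepsilon(g_\varepsilon)\le C\ \text{ and }\ \mathcal R(g_\varepsilon)\to0\quad\Longrightarrow\quad\|t_{g_\varepsilon}-t_0\|_\varepsilon\to0.\tag{14}
$$

By (4), $\Psi_\varepsilon=H(x,y,u)+\mathcal O(\varepsilon^2)$, where

$$
H(x,y,u)=b(t_0)\Big[\sqrt{\rho(x)\rho(y)}\,e^{t_0-u}-\alpha_0\rho(x)\rho(y)\Big].
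$$

Put $\Psi(x,u)=H(x,x,u)$. This equals $\rho(x)\psi_{\theta(x)}(u)$ where $\theta<1$, and it vanishes where $\theta\ge1$. Since $\lambda$ and $n$ are Lipschitz, and $\psi_\theta$ has zero second moment,

$$
\Psi_\varepsilon=\Psi^{\rm sym}+\mathcal O(\varepsilon),\qquad\int\Psi_\varepsilon t_0\,d\nu\to0.\tag{15}
$$

If $\theta<1$ on $M$, then $H$ is rapidly decreasing and symmetric in $(x,y)$. At fixed $u$, the quantity $H(x,x,u)+H(y,y,u)-2H(x,y,u)$ is a mixed second difference along a geodesic of length $\varepsilon\sqrt u$. In this case, therefore,

$$
\Psi_\varepsilon=\Psi^{\rm sym}+\mathcal O(\varepsilon^2).\tag{16}
$$

### B.2 Proof of Theorem 4

*Upper bound.* Let $\tilde\lambda:M\to(0,1]$ be a smooth uniform approximation of $\lambda$. By Nash's theorem there is a smooth embedding $\Phi$ into the sphere with $\|D\Phi\,v\|^2=s^2\tilde\lambda|v|^2$. It satisfies $cu\le t_\Phi\le u$.

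Partition $M$ into finitely many cells of diameter at most $\varepsilon^2$, and let $\mathbf e(x)$ be the indicator vector of the cell of $x$. Set

$$
h_\varepsilon=\sqrt{1-\sigma^2n}\;\Phi\ \oplus\ \sigma\sqrt n\;\mathbf e .
$$

If $\theta\le1$ everywhere, the second block is zero and we omit it. With $\varrho=\sqrt{(1-\sigma^2n(x))(1-\sigma^2n(y))}$,

$$
t_{h_\varepsilon}=\varrho\,t_\Phi+\Big[\frac{1-\varrho}{\sigma^2}-\sqrt{n(x)n(y)}\;\mathbf e(x)\cdot\mathbf e(y)\Big].
$$

The bracket lies in $[0,C]$. For $y=\exp_x(\varepsilon z)$ with $z\neq0$, we get $t_{h_\varepsilon}\to\tilde t:=\tilde\lambda(x)|z|^2+n(x)$. By (12) and dominated convergence,

$$
\mathcal L_\varepsilon(h_\varepsilon)\to\iint\rho\,\big[e^{-|z|^2}A(\tilde t)+\theta B(\tilde t)\big]\,\bar dz\,dx .
$$

The limit of $\mathcal L_\varepsilon[t_0]$ is the same expression with $\lambda$ in place of $\tilde\lambda$. Letting $\tilde\lambda\to\lambda$ gives $\inf\mathcal L_\varepsilon\le\mathcal L_\varepsilon[t_0]+o(1)$. Hence $\mathcal L_\varepsilon(g_\varepsilon)$ and $\|t_{g_\varepsilon}\|_\varepsilon$ are bounded, and $I(g_\varepsilon)+\mathcal R(g_\varepsilon)\le o(1)$.

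*Lower bound.* Fix a small $\delta>0$. Choose a smooth $\zeta:M\to[0,1]$ that equals one where $\theta\le1-2\delta$ and zero where $\theta\ge1-\delta$. Apply Lemma 11(a) with $\tau=\zeta\sqrt\rho\,\tau_\theta$. By (11), $F=\zeta^2\Psi$, so

$$
\int(\zeta^2\Psi)^{\rm sym}\,t_{g_\varepsilon}\,d\nu\ge-C_\delta\,\varepsilon^2 .
$$

By (7) and the Lipschitz continuity of $\lambda_f$, we have $|(1-\zeta^2)\Psi|\le C\delta e^{-cu}$. Together with (15), this gives $\liminf I(g_\varepsilon)\ge-C\delta$.

Since $\delta$ is arbitrary, $\mathcal R(g_\varepsilon)\to0$. By (14), $\|t_{g_\varepsilon}-t_0\|_\varepsilon\to0$. The theorem follows, because $p_+\le CN_\varepsilon(1+u)^{-m-2}$ and $\lambda,n$ are Lipschitz. ∎

### B.3 Proof of Theorem 6

Here $n=0$ and $\lambda$ is smooth. Nash's theorem gives an embedded element of $\mathcal I_d$ when $d\ge m(3m+11)$.

Define $T_\varepsilon$ using $\tau=\sqrt\rho\,\tau_\theta$. In Lemma 11 we then have $F=\Psi$ and $\mu=\sqrt{\rho\,\kappa(\theta)}>0$, so $W(g)=\|\mu\Delta g\|_{L^2}^2$. Combining (13), (16) and Lemma 11(a) gives, for every encoder $g$,

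$$
\mathcal L_\varepsilon(g)=c_\varepsilon+\frac{2}{s^2\varepsilon^2}\|T_\varepsilon g\|_{L^2}^2+\mathcal R(g)+\int E'_\varepsilon\,(t_g-t_0)\,d\nu .\tag{17}
$$

The number $c_\varepsilon$ and the kernel $E'_\varepsilon=\mathcal O(\varepsilon^2)$ do not depend on $g$. The last term has absolute value at most $C\varepsilon^2\|t_g-t_0\|_\varepsilon$.

*Step 1: the loss of an embedded map.* Let $h\in\mathcal I_d$ be embedded. Both $t_h$ and $t_0$ lie in $[cu,u]$. We claim that, for every $c'>0$,

$$
\int e^{-c'u}(t_h-t_0)^2\,d\nu=o(\varepsilon^2).\tag{18}
$$

Write $(x,y)=(\gamma_v(0),\gamma_v(\varepsilon r))$ with $r^2=u$. For almost every such segment, $h\circ\gamma_v$ belongs to $H^2$. This follows by smooth approximation and invariance of $dv$. Let $h'$ be its derivative, let a bar denote the average over the segment, and put $Y=\overline{\|h'\|^2}-\|\overline{h'}\|^2$. Then

$$
s^2t_h=r^2\|\overline{h'}\|^2,\qquad\overline{\|h'\|^2}=s^2\bar\lambda=\tfrac{s^2}2(\lambda(x)+\lambda(y))+O(\varepsilon^2r^2).
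$$

Hence $|t_h-t_0|\le Cr^2(Y+\varepsilon^2r^2)$.

We have $Y\le s^2$, and the Poincaré inequality gives $Y\le\varepsilon^2r^2\,\overline{\|\nabla^2h\|^2}$. So, for every $L>0$,

$$
Y^2\le2\varepsilon^4r^4L^2+2s^2\varepsilon^2r^2\,\overline{(\|\nabla^2h\|^2-L)_+}\,.
$$

Integrate in polar coordinates and use invariance of $dv$. The upper limit of $\varepsilon^{-2}$ times the integral in (18) is then at most $C\int_M(\|\nabla^2h\|^2-L)_+\,dx$. Letting $L\to\infty$ proves (18).

By (12), the second derivative of $p_+A+\alpha p_\times B$ on $[cu,u]$ is at most $CN_\varepsilon e^{-c'u}$ for some $c'>0$. Thus (18) gives $\mathcal R(h)=o(\varepsilon^2)$. Together with $t_h,t_0\le u$, it also gives $\|t_h-t_0\|_\varepsilon\to0$. By (17) and Lemma 11(b),

$$
\mathcal L_\varepsilon(h)=c_\varepsilon+\frac{2\varepsilon^2}{s^2}W(h)+o(\varepsilon^2).\tag{19}
$$

*Step 2: convergence of local distances.* We have $\mathcal L_\varepsilon(g_\varepsilon)\le\mathcal L_\varepsilon(h)+o(\varepsilon^2)$, and $\mathcal L_\varepsilon(h)$ is bounded. By Lemma 12(a), the last term of (17) is $O(\varepsilon^2)$ for $g_\varepsilon$. Comparing (17) with (19) gives $\mathcal R(g_\varepsilon)=O(\varepsilon^2)$. So (14) yields

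$$
\|t_{g_\varepsilon}-t_0\|_\varepsilon\to0.\tag{20}
$$

*Step 3: the bending energy of a limit.* By (20), the last term of (17) is in fact $o(\varepsilon^2)$. Comparing with (19) again gives

$$
\limsup\|\varepsilon^{-2}T_\varepsilon g_\varepsilon\|_{L^2}^2\le W(h).
$$

By Lemma 12, convergent subsequences exist and every limit $g$ is short. Along such a subsequence, Lemma 11(c) and the bound above give $\varepsilon^{-2}T_\varepsilon g_\varepsilon\rightharpoonup-\mu\Delta g$ weakly in $L^2$. Hence $\Delta g\in L^2$, and $g\in H^2$ by elliptic regularity. Moreover,

$$
W(g)\le\liminf\|\varepsilon^{-2}T_\varepsilon g_\varepsilon\|_{L^2}^2\le W(h).\tag{21}
$$

*Step 4: the limit is isometric.* Since $\|g_\varepsilon\|=1$, we have $2g_\varepsilon(x)\cdot(g_\varepsilon(x)-g_\varepsilon(y))=s^2\varepsilon^2t_{g_\varepsilon}$. Therefore

$$
2\int\mu^{-1}g_\varepsilon\cdot\varepsilon^{-2}T_\varepsilon g_\varepsilon\,dx=s^2\int\mu(x)^{-1}\tau(x,u)\,t_{g_\varepsilon}\,d\nu .
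$$

The left side pairs a strongly convergent sequence with a weakly convergent one. It tends to $-2\int g\cdot\Delta g=2\int\|Dg\|^2$, where $\|Dg\|$ is the Hilbert–Schmidt norm. By (20) and (9), the right side tends to $2ms^2\int\lambda$.

Since $g$ is short, the quadratic form $s^2\lambda|v|^2-\|Dg\,v\|^2$ is nonnegative. We have just shown that its trace has integral zero. So it vanishes a.e., and $g\in\mathcal I_d$. This proves part 1.

*Step 5: unrestricted dimension.* Let $h\in\mathcal I_\infty$ be arbitrary, and let $\Phi\in\mathcal I_\infty$ be a smooth embedding. For $\delta\in(0,1)$, the map $\sqrt{1-\delta}\,h\oplus\sqrt\delta\,\Phi$ is an embedded element of $\mathcal I_\infty$. Its energy is $(1-\delta)W(h)+\delta W(\Phi)$. Letting $\delta\to0$ in (21) shows that $g$ minimizes $W$.

Applying (19) to these maps bounds $\inf\mathcal L_\varepsilon$ from above. Equations (17), (20) and the first inequality of (21) bound it from below. The two bounds match:

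$$
\inf\mathcal L_\varepsilon=c_\varepsilon+\frac{2\varepsilon^2}{s^2}\min_{\mathcal I_\infty}W+o(\varepsilon^2).
$$

Subtracting this from (19) proves part 2. ∎

### B.4 Proof of Theorem 7

If the excess loss tends to zero, §B.2 gives $\|t_{g_\varepsilon}-t_0\|_\varepsilon\to0$. Every limit is then short, by Lemma 12(c).

Conversely, let $g$ be short and $\delta\in(0,1)$. Project $g$ onto finitely many coordinates, mollify, and normalize. Since $g(M)$ is compact, this yields a smooth sphere-valued map $\tilde g$ with

$$
\sup\|\tilde g-g\|\le\delta,\qquad\|D\tilde g\,v\|^2\le(1+\delta)s^2\lambda|v|^2 .
$$

The form $\delta^{-1}\big(s^2\lambda|v|^2-(1-\delta)\|D\tilde g\,v\|^2\big)$ is therefore a smooth Riemannian metric. Let $\Phi$ be a smooth embedding into a unit sphere that induces it. Then $h_\delta=\sqrt{1-\delta}\,\tilde g\oplus\sqrt\delta\,\Phi$ is an embedded element of $\mathcal I_\infty$, and $h_\delta\to g$ as $\delta\to0$.

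By Theorem 6, the excess loss of $h_\delta$ is at most $C_\delta\varepsilon^2$. This is below $\delta_\varepsilon$ for small $\varepsilon$. It remains to let $\delta\to0$ slowly enough as $\varepsilon\to0$. ∎

### B.5 Proof of Theorem 8

Put $t_0=\lambda u$. Let $q(y|x)\propto p_d(y)e^{-t_0}$ be a probability density in $y$, and let $q(x,y)=p_d(x)q(y|x)$. By (9),

$$
q(x,y)=N_\varepsilon\lambda^{m/2}\rho(y)e^{-\lambda u}\big(1+O(\varepsilon^2)\big).
$$

In particular $p_+\le Cq$, because $\lambda<1$.

Write $t_g-t_0=\phi(x)+\zeta(x,y)$, with $\phi$ chosen so that $\int q(y|x)e^{-\zeta}\,dy=1$. Then (13) holds for $\mathcal L^{\rm NCE}_\varepsilon$ with

$$
I(g)=\iint(p_+-\lambda q)(t_g-t_0),\qquad
\mathcal R(g)=\lambda\iint q\,\zeta=\lambda\iint q\,(e^{-\zeta}-1+\zeta)\ge0 .
$$

Since $t_g-t_0$ is symmetric, we may take $\Psi_\varepsilon$ to be the symmetrization of $(p_+-\lambda q)/N_\varepsilon$. It satisfies (15) and (16) with

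$$
\Psi=\rho\,\big(e^{-u}-\lambda^{1+m/2}e^{-\lambda u}\big).
$$

This is $\rho\psi_\theta$ for KL at the constant value $\theta=\lambda^{1+m/2}$, where $\kappa=(1-\lambda)/(32\lambda)$. So (17) holds, with the stated $W$.

The inequality $\log v\le v-1$ gives

$$
\mathcal R(g)\le\lambda\iint q\,\big(e^{-(t_g-t_0)}-1+t_g-t_0\big).
$$

For embedded $h\in\mathcal I_d$, (18) therefore gives $\mathcal R(h)=o(\varepsilon^2)$ and $I(h)\to0$. So (19) holds, and $I(g_\varepsilon)+\mathcal R(g_\varepsilon)\le o(1)$.

Steps 3–5 of §B.3 use only (17), (19), (20) and $\mathcal R\ge0$. It remains to prove (20). From now on all quantities refer to $g_\varepsilon$. We have $e^{-\zeta}-1+\zeta\ge c\min(|\zeta|,\zeta^2)$, and $p_+$ and $q$ have the same first marginal. Hence

$$
\iint q\,|\zeta|\le C(\mathcal R+\sqrt{\mathcal R}),\qquad I=(1-\lambda)\,\mathbb E_{p_d}\phi+O(\mathcal R+\sqrt{\mathcal R}).\tag{22}
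$$

By Lemma 11(a), (15) and (16),

$$
I\ge-C\varepsilon^2\|t_{g_\varepsilon}\|_\varepsilon-o(1).\tag{23}
$$

We use (23) twice. First, the trivial bound $t_{g_\varepsilon}\le C\varepsilon^{-2}$ gives $I\ge-C$, so $I$ and $\mathcal R$ are bounded. By (22), so are $\mathbb E_{p_d}\phi$ and $\iint q\,t_{g_\varepsilon}$. Thus Lemma 12 applies, and $\|t_{g_\varepsilon}\|_\varepsilon\le C$.

Second, (23) now gives $I\ge-o(1)$, so $I\to0$ and $\mathcal R\to0$. By (22), $\iint q|\zeta|\to0$ and $\mathbb E_{p_d}\phi\to0$.

Since $t_{g_\varepsilon}\ge0$, we have $\phi\ge-u-|\zeta|$. Average this inequality under $q(\cdot|x)$ conditioned on $\{u\le\delta\}$, an event of probability at least $c_\delta>0$. The negative part of $\phi$ then has mean at most $\delta+o(1)$, for every $\delta>0$. Therefore $\mathbb E_{p_d}|\phi|\to0$, and $\iint q\,|t_{g_\varepsilon}-t_0|\to0$. Together with the tail bound in Lemma 12(a), this proves (20). ∎

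### B.6 Proof of Corollary 9

The stated map $h$ is an embedded element of $\mathcal I_d$. So every limit $g$ lies in $\mathcal I_d$ and has $W(g)\le W(h)$. Here $W$ is a positive multiple of $\int\|\Delta g\|^2$.

Let the $i$-th factor have dimension $m_i$. Its first positive Laplace eigenvalue is $\omega_i=m_i/r_i^2$, and the corresponding eigenfunctions are the linear functions. Any joint eigenvalue $(e_i)$ of the negative Laplacians of the factors satisfies

$$
\Big(\sum_ie_i\Big)^2\ge\sum_ie_i^2\ge\sum_i\omega_ie_i .
$$

Equality holds throughout exactly for constants and for linear functions of a single factor. Expand $g$ in joint eigenfunctions, and let $D_i$ be the differential along the $i$-th factor. By (8),

$$
\int\|\Delta g\|^2\ge\sum_i\omega_i\int\|D_ig\|^2=\ell^2\operatorname{vol}(M)\sum_i\omega_im_i .
$$

The map $h$ attains this bound, so $g$ does too. Hence $g(x)=g_0+Qx$ for a linear map $Q$.

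Every vector of $\mathbb R^n$ is tangent to $M$ at some point, so (8) gives $Q^\top Q=\ell^2I$. The constraint $\|g\|=1$ then gives $Q^\top g_0=0$ and $\|g_0\|^2=1-\ell^2\sum_ir_i^2$. Thus $g$ has the same inner products as $h$. All subsequential limits coincide, so the whole family converges. ∎
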